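# On the Converse to the MMSE Single Crossing Property in MIMO Gaussian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Q(t)$ be the MMSE matrix of a nonsingular Gaussian input minus that of an arbitrary finite-power input, along a degraded path of Gaussian channels. Bustin, Payaró, Palomar and Shamai showed that no eigenvalue of $Q(t)$ crosses zero twice. We ask which matrix curves $Q(t)$ can be, and answer up to a positive scale factor. An explicit congruence makes $Q(t)$ non-decreasing. Conversely, every strictly increasing finite sequence of symmetric matrices, once scaled down, is attained exactly by a finite Gaussian mixture of the same dimension. Two classifications follow. First, the only nonempty closed sets that $Q$ can never leave, whatever the two inputs and the parallel degraded channels, are those defined by the sign of one eigenvalue and a family defined by the determinant. Second, along a continuously differentiable degraded path, the I-MMSE integrand changes sign at most once if the Gaussian MMSE matrix moves on a straight line. Otherwise its number of sign changes is unbounded over the inputs.

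## I. Introduction

The I-MMSE relationship of Guo, Shamai and Verdú [1] ties the mutual information across the channel

$$Y=\sqrt{\mathrm{snr}}\,HX+N,$$

with $N$ standard Gaussian, to the minimum mean-square error (MMSE):

$$\frac{d}{d\,\mathrm{snr}}I(X;Y)=\frac12\,\mathbb E\,\|HX-H\,\mathbb E[X|Y]\|^2 .$$

Palomar and Verdú [2] extended it to variations of the whole channel matrix. In converse proofs it is often paired with the "single crossing point" property [3]: in the scalar channel, once the MMSE of a Gaussian input is at least that of another input, it remains so at every higher snr.

Bustin, Payaró, Palomar and Shamai [4] carried this property to parallel MIMO channels. They considered the difference $Q(t)$ of the two MMSE matrices, and asked which scalar function of it to follow, and on which path of channels. Their answer was to follow the eigenvalues on non-decreasing diagonal paths.

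The journal version [5] adds two cases. One is the trace with a positive semidefinite weight, for a white Gaussian on the snr path. The other is a diagonal entry, for a Gaussian with independent components. It also notes that the property can fail for the trace and for indefinite weights. Reeves, Pfister and Dytso [6] later expressed the matrix property as a monotonicity statement for general channel matrices.

These results are sufficient conditions, and they leave open whether other crossing properties exist. We therefore ask the converse question: **which matrix curves can $Q(t)$ be?** Zero crossings do not depend on scale, so we ask this up to a positive factor.

We show that, after an explicit congruence, monotonicity is the only restriction (Theorem 1 and Corollary 1). For a nonsingular Gaussian, this turns the choices made in [4] into classifications.

- *Which function?* Among closed conditions on $Q$ alone, only the eigenvalue signs and one determinant condition always persist (Theorem 2). A continuously weighted trace either has a single crossing for a simple algebraic reason, or has arbitrarily many (Theorem 3).
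- *Which path?* The eigenvalue property needs a non-decreasing path (Corollary 2). For the trace that appears in the I-MMSE relationship, exactly one continuously differentiable degraded path between two ordered channels works, up to parametrization (Theorem 4).

Two earlier ideas are close to our construction. MMSE curves with prescribed drops arise from superposition codes as the block length grows [7]. Here the dimension is fixed, and we use instead the rare, large atoms of sparse estimation theory [8]. We place them so that each removes a chosen rank-one part of the MMSE matrix at a chosen point of the path.

Section II fixes notation and Section III collects three lemmas. Section IV proves the main result, and Section V derives the classification of scalar functions. Section VI treats the mutual information. Section VII applies the results to parallel channels, and shows that a single i.i.d. input can produce infinitely many crossings.

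## II. Definitions

Inputs are random vectors in $\mathbb R^n$ with finite second moment. We write $\mathbb S^n$ for the symmetric matrices, $\mathbf I$ for the identity, and $\lambda_1\ge\dots\ge\lambda_n$ for eigenvalues. A *mixture* is a finite mixture of Gaussian laws with a common nonsingular covariance.

For the channel $Y=RX+N$, the MMSE matrix and the mutual information depend on $R$ only through $\Gamma=R^TR$. We therefore refer to $\Gamma\succeq0$ as the channel, and write

$$E_X(\Gamma)=\mathbb E\big[(X-\mathbb E[X|Y])(X-\mathbb E[X|Y])^T\big],\qquad I_X(\Gamma)=I(X;Y).$$

The channel is *parallel* if $\Gamma$ is diagonal.

The reference input is $X_G\sim\mathcal N(0,K)$, with $K\succ0$ throughout. Its mutual information is $I_G$, and its MMSE matrix is $E_G=(K^{-1}+\Gamma)^{-1}$. Define

$$Q=E_G-E_X,\qquad L=\mathbf I+K\Gamma,\qquad J=\Gamma L^{-1},\qquad M=LQL^T. \tag{1}$$

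Direct calculation gives

$$L^{-1}=\mathbf I-KJ,\qquad E_G=L^{-1}K=KL^{-T}=K-KJK. \tag{2}$$

Thus $J$ is symmetric, and $J(\Gamma_1)\preceq J(\Gamma_2)$ if and only if $\Gamma_1\preceq\Gamma_2$.

A *degraded path* is a continuously differentiable family of channels $\Gamma(t)$, $0\le t\le1$, with $\Gamma'(t)\succeq0$ and $\Gamma'(t)\neq0$ for $0<t<1$. We abbreviate $Q(\Gamma(t))$ to $Q(t)$, and similarly for the other matrices. Put $B=\Gamma'/2$, which equals $RR'$ for diagonal $R$. The I-MMSE relationship [2], [6] states that

$$I_X(\Gamma(t))-I_X(\Gamma(0))=\int_0^t\operatorname{tr}\big(B(s)E_X(s)\big)\,ds .$$

Differentiating (1) gives $J'=L^{-T}\Gamma'L^{-1}$. Hence $\Delta I=I_G-I_X$ satisfies

$$\Delta I'(t)=\operatorname{tr}(BQ)=\tfrac12\operatorname{tr}(J'M). \tag{3}$$

A real function has *at least $m$ sign changes* if its values at some $m+1$ increasing points are nonzero and alternate in sign.

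## III. Preliminaries

The three lemmas of this section are known in substance, and we include their short proofs. For continuity results of the first kind, see [9].

**Lemma 1.** *If $X_k\to X$ in $L^2$ and $\Gamma_k\to\Gamma$, then $E_{X_k}(\Gamma_k)\to E_X(\Gamma)$ and $I_{X_k}(\Gamma_k)\to I_X(\Gamma)$.*

*Proof.* Let $\varphi$ be the standard Gaussian density. Let $p_k(y)$, $\mu_k(y)$ and $r_k(y)$ be the expectations of $\varphi(y-\Gamma_k^{1/2}X_k)$ multiplied by $1$, $X_k$ and $\|X_k\|^2$, respectively. By uniform integrability, they converge pointwise to the corresponding functions for $X$. We have

$$E_{X_k}(\Gamma_k)=\mathbb E[X_kX_k^T]-\int\frac{\mu_k\mu_k^T}{p_k}\,dy .$$

Moreover, $\|\mu_k\|^2/p_k\le r_k$ and $\int r_k=\mathbb E\|X_k\|^2\to\mathbb E\|X\|^2$. The generalized dominated convergence theorem gives the first claim. The second follows by integrating along $t\Gamma_k$. ∎

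**Lemma 2.** *If $X=X_G+V$ with $V$ independent of $X_G$, then*

$$E_X(\Gamma)=E_G(\Gamma)+L^{-1}E_V(J)L^{-T}.$$

*Proof.* Regard $RX_G+N$ as noise. Then $V$ is observed through the channel $R^T(\mathbf I+RKR^T)^{-1}R=J$. Given $(Y,V)$, the covariance of $X$ is $E_G$, and its mean is $(\mathbf I-KJ)V=L^{-1}V$ plus a function of $Y$. The law of total covariance gives the result. ∎

The next lemma is a linearized form of the monotonicity of $E_X^{-1}-\Gamma$ found in [6].

**Lemma 3.** *For every input, $\Gamma_1\preceq\Gamma_2$ implies $M(\Gamma_1)\preceq M(\Gamma_2)$.*

*Proof.* Put $P=\Gamma_2-\Gamma_1$ and $L_j=L(\Gamma_j)$. The output of $\Gamma_2$ is equivalent to the output $Y_1$ of $\Gamma_1$ together with $Z=P^{1/2}X+N'$, where $N'$ is independent standard noise. Let $\hat X=\mathbb E[X|Y_1]$, and estimate $L_2X$ by

$$L_2\hat X+KP^{1/2}\big(Z-P^{1/2}\hat X\big).$$

The error is $L_1(X-\hat X)-KP^{1/2}N'$. The conditional mean does at least as well, so

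$$L_2E_X(\Gamma_2)L_2^T\preceq L_1E_X(\Gamma_1)L_1^T+KPK .$$

Since $LE_GL^T=K+K\Gamma K$, the same relation holds with equality for $E_G$. Subtracting the two proves the lemma. ∎

By Sylvester's law of inertia, Lemma 3 contains the eigenvalue theorem of [4].

## IV. The Possible Shapes of the Matrix $Q(t)$

We first describe the inputs used in the converse. Fix vectors $v_1,\dots,v_r$ and put $v_0=0$. Take $A\in\mathbb S^n$, weights $w_1,\dots,w_r>0$ and a small $c>0$, and let $\ell=\log(1/c)$. Let $\iota$ be a random index with probabilities

$$p_i=\frac{c\,w_i}{2\ell}\quad(1\le i\le r),\qquad p_0=1-\sum_{i\ge1}p_i .$$

With $G\sim\mathcal N(0,K+cA)$ independent of $\iota$, define the mixture

$$X=G+V,\qquad V=\sqrt{2\ell}\,v_\iota . \tag{4}$$

At a channel $\Gamma$, call $v_i$ *hidden* if $v_i^TJv_i<1$. Call it *exposed* if $v_i^TJv_i>1$ and $Jv_i\ne Jv_k$ for all $k\ne i$.

**Lemma 4.** *Suppose each of $v_1,\dots,v_r$ is hidden or exposed at $\Gamma$. Then the input (4) satisfies*

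$$\lim_{c\to0}\frac{M(\Gamma)}{c}=-A-\sum_{v_i\ \mathrm{hidden}}w_iv_iv_i^T,$$

*uniformly for $(A,w)$ in compact subsets of $\mathbb S^n\times(0,\infty)^r$.*

*Proof.* It suffices to prove the limit along sequences in which $c\to0$ and $(A,w)$ converges to a point with positive weights.

Let $L_c,J_c$ be the matrices (1) for the covariance $K+cA$. They tend to $L,J$. By (2), the two Gaussian MMSE matrices differ by

$$L_c^{-1}(K+cA)-KL^{-T}=c\,L_c^{-1}AL^{-T}.$$

Lemma 2, applied with covariance $K+cA$, therefore gives

$$Q=-c\,L_c^{-1}AL^{-T}-L_c^{-1}E_V(J_c)L_c^{-T}. \tag{5}$$

To evaluate $E_V(J_c)$, put $u_i=J_c^{1/2}v_i$ and $\tilde Y=\sqrt{2\ell}\,u_\iota+N$. For $i\ge1$, let $\chi_i$ be the indicator of $\{\iota=i\}$ and let $\pi_i=\mathbb E[\chi_i|\tilde Y]$. On the event $\{\iota=i\}$, Bayes' rule reads

$$\frac1{\pi_i}=1+\sum_{k\ne i}\frac{p_k}{p_i}\exp\Big(-\ell\|u_i-u_k\|^2-\sqrt{2\ell}\,(u_i-u_k)^TN\Big).$$

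Fix the value of $N$. The term $k=0$ equals $\exp\big(\ell(1-v_i^TJv_i)+o(\ell)\big)$.

If $v_i$ is hidden, this term diverges, so $\pi_i\to0$. If $v_i$ is exposed, it tends to zero. So do the other terms, because for $k\geq1$ the ratio $p_k/p_i$ is bounded and $\|u_i-u_k\|$ has a positive limit. In that case $\pi_i\to1$.

Now use the identities

$$\mathbb E[\pi_i^2]=p_i\,\mathbb E[\pi_i\mid\iota=i],\qquad \mathbb E[(\chi_i-\pi_i)^2]=p_i\,\mathbb E[1-\pi_i\mid\iota=i].$$

By bounded convergence, the first is $o(p_i)$ for hidden vectors and the second is $o(p_i)$ for exposed vectors. Since $2\ell p_i=cw_i$, it follows that

$$V-\mathbb E[V|\tilde Y]=\sqrt{2\ell}\sum_{i\ge1}(\chi_i-\pi_i)v_i=\sqrt{2\ell}\sum_{v_i\ \mathrm{hidden}}\chi_iv_i+\rho,$$

with $\mathbb E\|\rho\|^2=o(c)$. The events $\{\iota=i\}$ are disjoint, so

$$E_V(J_c)=c\sum_{v_i\ \mathrm{hidden}}w_iv_iv_i^T+o(c).$$

Substituting this in (5) completes the proof. ∎

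We can now state the main result.

**Theorem 1.** *Let $K\succ0$, let $\Gamma_0\preceq\dots\preceq\Gamma_m$ be distinct channels, and let $M_0\prec\dots\prec M_m$ be arbitrary symmetric matrices. For every sufficiently small $c>0$ there is a mixture in $\mathbb R^n$, with at most $1+mn(n+1)/2$ components, such that*

$$Q(\Gamma_j)=c\,L(\Gamma_j)^{-1}M_j\,L(\Gamma_j)^{-T},\qquad j=0,\dots,m .$$

*Proof.* Put $d=n(n+1)/2$ and $J_j=J(\Gamma_j)$. For each $j=1,\dots,m$ we choose vectors $v_{j1},\dots,v_{jd}$ with three properties:

- (a) The matrices $v_{ji}v_{ji}^T$, $1\le i\le d$, form a basis of $\mathbb S^n$ in which $M_j-M_{j-1}$ has positive coordinates.
- (b) $v_{ji}^TJ_{j-1}v_{ji}<1<v_{ji}^TJ_jv_{ji}$.
- (c) No two of the $md$ vectors have the same nonzero image under any $J_k$.

To do so, start from any basis of $\mathbb S^n$ of the form $z_iz_i^T$. Its sum $Z$ is positive definite. The vectors $(M_j-M_{j-1})^{1/2}Z^{-1/2}z_i$ satisfy (a), with all coordinates equal to one. Property (a) survives small perturbations and arbitrary nonzero rescalings of the vectors.

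The matrix $J_j-J_{j-1}$ is positive semidefinite and nonzero, so a small perturbation moves every vector out of its kernel. Each vector then satisfies (b) for an open interval of scale factors. A violation of (c) fixes the ratio of two scale factors, so a generic choice of these factors gives (c) as well.

By (b) and (c), $v_{ji}$ is hidden at $\Gamma_k$ for $k<j$ and exposed for $k\ge j$. Use these vectors in (4), with parameter $x=(A,w)$, and put

$$\Psi_c(x)=c^{-1}\big(M(\Gamma_0),\dots,M(\Gamma_m)\big).$$

By Lemma 4, $\Psi_c$ converges to the linear map

$$\Psi(x)=\Big(-A-\sum_{j>k}\sum_{i=1}^dw_{ji}v_{ji}v_{ji}^T\Big)_{k=0}^m .$$

The last component of $\Psi(x)$ determines $A$, and by (a) the successive differences determine $w$. Hence $\Psi$ is a bijection from $\mathbb S^n\times\mathbb R^{md}$ onto $(\mathbb S^n)^{m+1}$. Again by (a), the point $x^*=\Psi^{-1}(M_0,\dots,M_m)$ has positive weights.

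Take a closed ball around $x^*$ on which all weights are positive. On this ball, $\Psi_c$ is continuous for small $c$ by Lemma 1, and $\Psi_c\to\Psi$ uniformly. For all small $c$, the map

$$x\mapsto x^*+x-\Psi^{-1}\Psi_c(x)$$

therefore sends the ball into itself. Brouwer's theorem gives a fixed point, and at that point $\Psi_c(x)=(M_0,\dots,M_m)$. ∎

Together with Lemma 3, the next corollary describes the curves $Q(t)$ up to scale and closure.

**Corollary 1.** *Fix a degraded path and a non-decreasing function $M^*:[0,1]\to\mathbb S^n$. There are mixtures $X_k$ and numbers $c_k>0$ such that $c_k^{-1}M_{X_k}(t)$ is uniformly bounded and tends to $M^*(t)$ at every continuity point of $M^*$. The convergence is uniform if $M^*$ is continuous.*

*Proof.* Apply Theorem 1 at the points $t_j=j/k$, with $M_j=M^*(t_j)+t_j\mathbf I/k$. For $t_j\le t\le t_{j+1}$, Lemma 3 places $c_k^{-1}M_{X_k}(t)$ between $M^*(t_j)$ and $M^*(t_{j+1})+\mathbf I/k$. ∎

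If the channel does not improve, all $n$ eigenvalues can cross in the wrong direction.

**Corollary 2.** *If $\Gamma_1\not\preceq\Gamma_2$, then for every $K\succ0$ some mixture has $Q(\Gamma_1)\succ0\succ Q(\Gamma_2)$.*

*Proof.* Put $J_j=J(\Gamma_j)$. Since $J_1\not\preceq J_2$, the open set $\{v:v^TJ_2v<1<v^TJ_1v\}$ is nonempty. Choose in it a basis $v_1,\dots,v_n$ with distinct values of $v_i^TJ_1v_i$. Put $Z=\sum_iv_iv_i^T$, $w_i=1$ and $A=-Z/2$. By Lemma 4, $M(\Gamma_1)/c\to Z/2$ and $M(\Gamma_2)/c\to-Z/2$. ∎

*Remark 1.* The factor $c$ cannot be dropped, since $Q\preceq E_G$. Theorem 1 determines the possible shapes of $Q$ on totally ordered channels. It does not determine how large each shape can be, or the joint values of $Q$ on channels that are not totally ordered.

## V. Which Functions Have a Single Crossing Point

We begin with functions of $Q$ alone. Call a set $\mathcal S\subseteq\mathbb S^n$ *absorbing* if

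$$Q(\Gamma_1)\in\mathcal S\ \Longrightarrow\ Q(\Gamma_2)\in\mathcal S$$

for every input, every $K\succ0$ and all parallel channels $\Gamma_1\preceq\Gamma_2$. A continuous function $f(Q)$ never passes from nonnegative to negative values exactly when the closed set $\{f\ge0\}$ is absorbing. We assume no symmetry or homogeneity of $f$.

**Theorem 2.** *The nonempty closed absorbing sets are exactly*

$$\mathcal S_k=\{Q:\lambda_k(Q)\ge0\},\qquad 1\le k\le n,$$

*and*

$$\mathcal D_a=\mathcal S_1\cup\{Q:|\det Q|\le a\},\qquad 0<a\le\infty .$$

*In particular, $\mathcal S_1,\dots,\mathcal S_n$ are the only ones, other than $\mathbb S^n$, that are invariant under positive scaling.*

*Proof.* The sets $\mathcal S_k$ are absorbing by Lemma 3 and the law of inertia.

For $\mathcal D_a$, suppose $Q(\Gamma_2)\notin\mathcal D_a$. Then $-M(\Gamma_1)\succeq-M(\Gamma_2)\succ0$. We also have $1\le\det L(\Gamma_1)\le\det L(\Gamma_2)$. Hence $Q(\Gamma_1)\prec0$ and

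$$|\det Q(\Gamma_1)|\ge|\det Q(\Gamma_2)|>a,$$

so $Q(\Gamma_1)\notin\mathcal D_a$.

Conversely, let $\mathcal S$ be nonempty, closed and absorbing. We first show that

$$Q_1\in\mathcal S,\quad P\succeq0,\quad 0<\det T\le1\quad\Longrightarrow\quad TQ_1T^T+P\in\mathcal S. \tag{6}$$

Let $e_i$ be a coordinate vector and let $u$ be any vector with $u_i>0$. The matrix $K=uu^T/u_i+\mathbf I-e_ie_i^T$ is positive definite, and $Ke_i=u$. Take $\Gamma_1=0$ and $\Gamma_2=e_ie_i^T$, so that $L=L(\Gamma_2)=\mathbf I+ue_i^T$.

For $P\succ0$, put $Q_2=L^{-1}Q_1L^{-T}+P$. Then $LQ_2L^T\succ Q_1$, and Theorem 1 gives an input with $Q(\Gamma_j)=cQ_j$ for $j=1,2$. Replacing $(X,K,\Gamma_j)$ by $(X/\sqrt c,\,K/c,\,c\Gamma_j)$ divides $Q$ by $c$. Therefore $Q_2\in\mathcal S$. Since $\mathcal S$ is closed, this extends to $P\succeq0$ and $u_i\ge0$.

With $u_i=0$, the matrices $L^{-1}$ include the identity and all elementary shears. Their products give every matrix of determinant one. With $u$ a nonnegative multiple of $e_i$, the determinant of $L^{-1}$ takes every value in $(0,1]$. Composing these steps proves (6).

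Next, let $Q_1\in\mathcal S$ be nonsingular, and let $Q_2$ have the same inertia and satisfy $|\det Q_2|\le|\det Q_1|$. Then $Q_2=TQ_1T^T$ with $0<|\det T|\le1$. We may take $\det T>0$, by composing $T$ with the reflection along an eigenvector of $Q_1$ if necessary. By (6), $Q_2\in\mathcal S$. We refer to this as the comparison step.

Adding small multiples of $\mathbf I$ shows that nonsingular matrices are dense in $\mathcal S$. Choose a nonsingular element with the least number $k$ of positive eigenvalues. For any $j\ge\max(k,1)$, raise its $j$ largest eigenvalues. By (6), this gives nonsingular elements of $\mathcal S$ with exactly $j$ positive eigenvalues and arbitrarily large $|\det|$. The comparison step and closedness now give

$$\mathcal S\supseteq\mathcal S_{\max(k,1)} .$$

If $k\ge1$, density gives the reverse inclusion, so $\mathcal S=\mathcal S_k$. If $k=0$, let $a$ be the supremum of $|\det Q|$ over the negative definite elements of $\mathcal S$. The comparison step and closedness give $\mathcal S=\mathcal D_a$. ∎

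The sets $\mathcal D_a$ say that $|\det Q|$ cannot increase while $Q\prec0$. For $n=1$, this is the monotonicity of the MMSE difference before its crossing [3], [5].

We now fix the Gaussian and the path, and allow linear functions that depend on both.

**Theorem 3.** *Fix $K\succ0$, a degraded path, and a continuous weight $W:(0,1)\to\mathbb S^n\setminus\{0\}$. Suppose that*

$$W(t)=\omega(t)\,L(t)^TW_0\,L(t) \tag{7}$$

*for a scalar function $\omega$ and a constant $W_0\succeq0$. Then, for every input, $\operatorname{tr}(W(t)Q(t))$ has at most one sign change. If $W$ is not of this form, then for every $m$ some mixture gives at least $m$ sign changes.*

*Proof.* Put $\tilde W=L^{-T}WL^{-1}$, so that $\operatorname{tr}(WQ)=\operatorname{tr}(\tilde WM)$. Under (7), $\omega$ is continuous and never zero, and $\operatorname{tr}(W_0M)$ is non-decreasing by Lemma 3. This proves the first claim.

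For the second, Theorem 1 shows that it is enough to find $t_0<\dots<t_m$ and $M_0\prec\dots\prec M_m$ such that the numbers $\operatorname{tr}(\tilde W(t_j)M_j)$ alternate in sign.

Suppose first that $\tilde W$ is indefinite at some point, and hence on an interval. Take the $t_j$ in that interval, and choose $u_j$ with $(-1)^ju_j^T\tilde W(t_j)u_j>0$. Starting from $M_{-1}=0$, put

$$M_j=M_{j-1}+\mathbf I+\beta_ju_ju_j^T .$$

A large enough $\beta_j$ gives the sign $(-1)^j$.

Otherwise $\tilde W$ is semidefinite everywhere, so its trace is never zero and has constant sign. The matrix $D=\tilde W/\operatorname{tr}\tilde W$ is positive semidefinite and continuous. It is not constant, because (7) fails. Take $t'<t''$ with $A=D(t')-D(t'')\ne0$, and put $\alpha(t)=\operatorname{tr}(AD(t))$. Then

$$\delta=\frac{\alpha(t')-\alpha(t'')}m=\frac{\operatorname{tr}A^2}{m}>0 .$$

Let $t_j$ be the first $t\ge t'$ at which $\alpha(t)=\alpha(t')-j\delta$. These points increase strictly with $j$. Put

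$$M_j=A+\Big((-1)^j\frac\delta3-\alpha(t_j)\Big)\mathbf I .$$

Then $M_{j+1}-M_j\succeq\frac\delta3\mathbf I$ and $\operatorname{tr}(D(t_j)M_j)=(-1)^j\delta/3$, as required. ∎

## VI. Connecting to the Mutual Information

By (3), the weight relevant to the mutual information is $B(t)$. Call a degraded path *straight* if $E_G(t)$ runs along a line segment. By (2), this is the same as requiring $J(t)$ to do so. Two distinct channels $\Gamma_1\preceq\Gamma_2$ are joined by exactly one straight path, up to parametrization:

$$\Gamma(t)=\big[(1-t)E_G(\Gamma_1)+tE_G(\Gamma_2)\big]^{-1}-K^{-1}. \tag{8}$$

This path is degraded, since the bracket has a constant, nonzero, negative semidefinite derivative.

**Theorem 4.** *Fix $K\succ0$ and a degraded path.*

1. *If the path is straight, then for every input $\operatorname{tr}(B(t)Q(t))$ has at most one sign change.*
2. *If it is not straight, then for every $m$ some mixture gives at least $m$ sign changes.*

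*When $\Gamma(0)=0$, both statements also hold for $\Delta I(t)=I_G(t)-I_X(t)$.*

*Proof.* For $W=B$ we have $\tilde W=J'/2$. Thus (7) holds exactly when the path is straight, and Theorem 3 gives both statements for the trace.

Now let $\Gamma(0)=0$, and take $\tau=\operatorname{tr}J(t)\in[0,b]$ as the parameter. On $(0,b)$, the derivative $\dot J=dJ/d\tau$ is continuous, positive semidefinite and of trace one. By (3),

$$2\,\Delta I(\tau)=\int_0^\tau\operatorname{tr}(\dot JM). \tag{9}$$

On a straight path $\dot J$ is constant, so $\Delta I$ is convex by Lemma 3. It vanishes at zero, and so has at most one sign change.

If the path is not straight, there is $A\in\mathbb S^n$ for which $\phi(\tau)=\operatorname{tr}(AJ)$ is not linear. Replacing $A$ by $-A$ if necessary, we may assume that $\phi$ lies strictly below its chord somewhere.

Choose slopes $\sigma_0<\dots<\sigma_m$ close enough to the slope of the chord that each function $\phi(\tau)-\sigma_j\tau$ attains its minimum only in $(0,b)$. Let $\tau_j$ be a minimizer. Then $\dot\phi(\tau_j)=\sigma_j$, and the tangent line $g_j$ at $\tau_j$ satisfies

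$$g_j\le\phi,\qquad g_j(0)<0 .$$

For $i\ne j$ we have $g_i(\tau_j)<\phi(\tau_j)$, since equality would force $\dot\phi(\tau_j)=\sigma_i$. As the slopes increase, this also gives $\tau_0<\dots<\tau_m$.

For large $\beta$ and small $\eta>0$, the convex piecewise linear function

$$g(\tau)=\max\Big\{-\beta\tau,\ \max_j\big(g_j(\tau)+(-1)^j\eta\big)\Big\}$$

therefore satisfies $g(0)=0$ and $g(\tau_j)-\phi(\tau_j)=(-1)^j\eta$.

Apply Corollary 1 to the non-decreasing step function $M^*=\dot g\,\mathbf I-A$, using one-sided derivatives at the corners. By (9) and bounded convergence, $2c_k^{-1}\Delta I\to g-\phi$ pointwise. For large $k$, the values $\Delta I(\tau_j)$ alternate in sign. ∎

*Remark 2.* For nonsingular channels, the convexity of $\Delta I$ along (8) is Corollary 2 of Liu, Liu, Poor and Shamai [10]. See [11] for a correction to the entropy power inequality from which it is derived there. The new part of Theorem 4 is that no other degraded path admits any bound on the number of crossings.

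*Remark 3.* Corollary 2 and the negative parts of Theorems 3 and 4 involve finitely many strict inequalities. By Lemma 1, they also hold with finite constellations in place of mixtures.

## VII. Application: Parallel MIMO Gaussian Channels

We return to the setting of [4], [5], and determine exactly when the linear functions considered there have a single crossing.

**Corollary 3.** *Let $K\succ0$, and let $\Gamma(t)=\operatorname{diag}(\gamma_1(t),\dots,\gamma_n(t))$ be a degraded path with $\Gamma(0)=0$ and $\Gamma(1)\succ0$. Each function below has at most one sign change for every input if the condition beside it holds. Otherwise its number of sign changes is unbounded over mixtures.*

| Function | Condition |
|---|---|
| $\operatorname{tr}(BQ)$, or $\Delta I$ | $K$ is diagonal, and the $n$ functions $\gamma_i(t)/(1+K_{ii}\gamma_i(t))$ are proportional |
| $Q_{ii}$ | $K_{ij}=0$ for all $j\ne i$ |
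| $\operatorname{tr}(WQ)$ with constant $W\ne0$, on $\Gamma(t)=t\mathbf I$ | $W$ is semidefinite, with range in one eigenspace of $K$ |

*Proof.* The path is straight exactly when $J(t)=\theta(t)J(1)$, where $0<\theta(t)<1$ for $0<t<1$. In that case $\Gamma(t)$ is nonsingular for $t>0$, and inversion gives

$$\Gamma(t)^{-1}+K=\theta(t)^{-1}\big(\Gamma(1)^{-1}+K\big).$$

The off-diagonal entries force $K$ to be diagonal. For diagonal $K$, the matrix $J$ is diagonal with entries $\gamma_i/(1+K_{ii}\gamma_i)$. The first row now follows from Theorem 4.

For $W=e_ie_i^T$, condition (7) says that $L^{-T}e_i$ has a constant direction. At $t=0$ this direction is $e_i$. The condition is thus that $\Gamma(t)Ke_i$ be a multiple of $e_i$ for every $t$. Since $\Gamma(1)\succ0$, this gives the second row.

For the third row, (7) requires $W$ to be semidefinite. In an eigenbasis of $K$, with eigenvalues $k_i$, we have $\tilde W_{ii}=W_{ii}/(1+tk_i)^2$. These functions are proportional only if all indices with $W_{ii}\ne0$ share one eigenvalue $k$. By semidefiniteness, the range of $W$ then lies in that eigenspace. Conversely, this condition gives $\tilde W=W/(1+tk)^2$, which satisfies (7). ∎

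For a correlated Gaussian, therefore, none of these parallel paths gives the I-MMSE integrand a bounded number of crossings. The path (8) does, but it passes through channels that are not parallel.

On the snr path, a single input with i.i.d. components can produce infinitely many crossings.

**Theorem 5.** *Let $\Gamma=s\mathbf I$, and suppose $K\succ0$ is not a multiple of $\mathbf I$. There is an input with i.i.d. components of mean zero and variance $\bar k=\operatorname{tr}K/n$ such that both $\Delta I(s)$ and $\operatorname{tr}Q(s)$ change sign infinitely often in every interval $(0,\varepsilon)$.*

*Proof.* The laws on $\mathbb R$ with mean zero and variance $\bar k$ form a complete metric space under the quadratic Wasserstein distance. If the components of $X$ are independent copies of $\xi$, then

$$\Delta I(s)=\tfrac12\log\det(\mathbf I+sK)-nI_\xi(s).$$

Let $\mathcal O_m^\pm$ be the set of laws for which $\pm\Delta I(s)>0$ at some $s\in(0,1/m)$. These sets are open by Lemma 1. We show that they are dense.

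For bounded $\xi$, the low-snr expansion in [3] gives $I_\xi(s)=\bar ks/2-\bar k^2s^2/4+O(s^3)$. Hence

$$\Delta I(s)=-\tfrac14\big(\operatorname{tr}K^2-n\bar k^2\big)s^2+O(s^3).$$

This is negative for small $s$, because $K$ is not a multiple of $\mathbf I$. Bounded laws are dense, so $\mathcal O_m^-$ is dense.

Given any $\xi$ and $0<\eta<1$, put $\xi'=\sqrt{1-\eta}\,\xi+\sqrt{\eta\bar k}\,\zeta$. Here $\zeta$ is an independent Bernoulli($p$) variable, normalized to mean zero and variance one. By the chain rule,

$$I_{\xi'}(s)\le h(p)+\tfrac12(1-\eta)\bar ks,$$

where $h$ is the binary entropy. For $\xi'$ we therefore have

$$\Delta I(s)\ge\tfrac12\eta s\operatorname{tr}K-\tfrac14s^2\operatorname{tr}K^2-nh(p).$$

This is positive if first $s<1/m$ and then $p$ are chosen small enough. As $\eta\to0$, $\xi'\to\xi$ in $L^2$, uniformly in $p$. Thus $\mathcal O_m^+$ is dense.

By Baire's theorem, some law lies in all the sets $\mathcal O_m^\pm$. For this law, $\Delta I$ takes both signs arbitrarily close to zero. Since $\Delta I(0)=0$, the mean value theorem shows that $\Delta I'=\frac12\operatorname{tr}Q$ does as well. ∎

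For this input, $Q(s)$ is diagonal in a fixed eigenbasis of $K$. Each of its $n$ diagonal entries changes sign at most once, while their sum changes sign infinitely often, already for $n=2$.

## References

[1] D. Guo, S. Shamai (Shitz), and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

[2] D. P. Palomar and S. Verdú, "Gradient of mutual information in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 52, no. 1, 2006.

[3] D. Guo, Y. Wu, S. Shamai (Shitz), and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011.

[4] R. Bustin, M. Payaró, D. P. Palomar, and S. Shamai (Shitz), "On MMSE properties and I-MMSE implications in parallel MIMO Gaussian channels," *Proc. IEEE ISIT*, 2010; arXiv:1004.4490.

[5] R. Bustin, M. Payaró, D. P. Palomar, and S. Shamai (Shitz), "On MMSE crossing properties and implications in parallel vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 59, no. 2, 2013; preprint arXiv:1203.5638.

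[6] G. Reeves, H. D. Pfister, and A. Dytso, "Mutual information as a function of matrix SNR for linear Gaussian channels," *Proc. IEEE ISIT*, 2018.

[7] R. Bustin and S. Shamai (Shitz), "MMSE of 'bad' codes," *IEEE Trans. Inf. Theory*, vol. 59, no. 2, 2013.

[8] D. L. Donoho, I. M. Johnstone, J. C. Hoch, and A. S. Stern, "Maximum entropy and the nearly black object," *J. Roy. Statist. Soc. B*, vol. 54, no. 1, 1992.

[9] Y. Wu and S. Verdú, "Functional properties of minimum mean-square error and mutual information," *IEEE Trans. Inf. Theory*, vol. 58, no. 3, 2012.

[10] R. Liu, T. Liu, H. V. Poor, and S. Shamai (Shitz), "A vector generalization of Costa's entropy-power inequality with applications," *IEEE Trans. Inf. Theory*, vol. 56, no. 4, 2010; arXiv:0903.3024.

[11] T. A. Courtade, G. Han, and Y. Wu, "A counterexample to the vector generalization of Costa's EPI, and partial resolution," arXiv:1704.06164, 2017.
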